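# Consistent Selection at the Exact Minimax Risk in Gaussian Partially Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A regression on curves and many scalar covariates poses two tuning problems: truncating the curves, for which AIC is suited, and finding the relevant predictors, for which BIC is suited. We ask whether one estimator can solve both optimally when the errors are Gaussian with known variance $\sigma^2$. No information criterion for least squares fits can do so in general, whatever its penalty. In a well-conditioned Gaussian design, a rate-optimal criterion misidentifies scalar effects as large as the nonparametric error.

We construct an estimator that avoids this conflict. Suppose that $q$ of $p$ scalar coefficients are nonzero, with $q\le p/\log n$. For every design, its in-sample risk is at most that of the best truncation given these coefficients, plus $2\sigma^2q\log(p/q)/n$, to first order and up to a logarithmic remainder. In noncollinear Gaussian designs it also selects consistently at scalar signal strength of order $(\log p/n)^{1/2}$.

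For one Gaussian curve with polynomially decaying eigenvalues, and Gaussian covariates with bounded covariance, we show that the minimax risk over an ellipsoid of slopes is asymptotic to Pinsker's risk plus $2\sigma^2q\log(p/q)/n$. The estimator attains it without knowing the smoothness or the sparsity. The Gaussian-design results on selection and risk assume $p\ge n$ and $q\log p\le n/\log\log n$. The estimator is not computationally efficient.

*Some key words:* Aggregation; Functional linear regression; Information criterion; Oracle inequality; Pinsker constant; Selection consistency.

## 1. INTRODUCTION

Functional linear regression is commonly fitted by truncating a principal component expansion. Its optimal rates (Hall & Horowitz, 2007) and exact minimax constants (Meister, 2011) are known. Shin (2009) added scalar covariates, and Kong et al. (2016) allowed several curves and exponentially many covariates. Lv et al. (2021) obtained the prediction rate in this setting, a nonparametric rate plus $q\log p/n$, under conditions on the dependence between curve and covariates. Yu et al. (2019) give related results for additive models.

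To tune their estimator, Kong et al. (2016) proposed a hybrid criterion, ABIC, which charges principal components as AIC does and covariates as BIC does. Such a criterion aims to combine the efficiency of AIC (Shibata, 1981) with the consistency of BIC. Their theory does not address this aim, since it assumes a deterministic truncation much larger than the one that minimizes risk. Nor is it clear that the aim can be met. Yang (2005) proved that consistent selection and minimax-rate estimation are incompatible in finite-dimensional regression. Positive results for nested models use cumulative risk (van Erven et al., 2012) or pointwise asymptotics (Ding et al., 2018).

We answer the question for Gaussian errors with known variance. Theorem 1 shows that every information criterion for least squares fits can lose a power of $n$, either in risk or in the signal strength needed for selection. The reason is that an irrelevant covariate can stand in for the principal components that an efficient truncation discards. This is related to the bias of partial splines studied by Rice (1986) and Speckman (1988), but the obstruction here applies to all penalties at once.

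Theorems 2–4 show that the conflict disappears for a different kind of estimator, even at the level of exact constants. The estimator satisfies an oracle inequality with no condition on the design, and selects consistently under an identifiability condition. For one Gaussian curve and Gaussian covariates with bounded covariance, it attains the exact asymptotic minimax risk, which we determine.

The main difficulty is correlation among the predictors. Without curves, the sharp risk $2\sigma^2q\log(p/q)/n$ is known for orthogonal designs (Donoho et al., 1992) and independent Gaussian covariates (Su & Candès, 2016; Guo et al., 2024). For nonorthogonal designs, Foster & George (1994) obtained only bounds on the corresponding risk inflation. Exponential weighting needs no design condition, but its oracle inequalities multiply the complexity term by at least $4\sigma^2$ (Leung & Barron, 2006; Dalalyan & Tsybakov, 2008; Dalalyan & Salmon, 2012). Lemma 1 gives the optimal multiplier $2\sigma^2$ in the presence of an arbitrary symmetric shrinkage smoother, with no interaction term. To our knowledge, the resulting bound for arbitrary designs is new even without curves.

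Several ingredients are borrowed. Averaging posterior means over increasing amounts of information is the progressive mixture idea of Barron (1987), Yang (2000) and Catoni (2004). Its Gaussian form rests on the link between entropy and quadratic risk used by Guo et al. (2005), George et al. (2006) and Lehec (2013). Splitting a Gaussian observation into independent copies appears in Nemirovski (2000). Our preliminary subset search is of the type studied by Chen & Chen (2008) and Wainwright (2009).

## 2. SELECTION AND AVERAGING IN PARTIALLY FUNCTIONAL LINEAR REGRESSION

### 2·1. Principal component models and information criteria

We observe
$$
y_i=\sum_{j=1}^d\int_T x_{ij}(t)\beta_j(t)\,dt+z_i^{\mathrm T}\gamma+\epsilon_i\qquad(i=1,\ldots,n), \tag{1}
$$
where $n\ge3$ and $z_i\in\mathbb R^p$. The errors are independent $N(0,\sigma^2)$ variables, independent of the design, and $\sigma$ is known. Let $\mathbf X_jf$ be the vector with entries $\langle x_{ij},f\rangle$, and let $\mathbf Z$ have rows $z_i^{\mathrm T}$. Then $y=\mu+\epsilon$, with $\mu=\sum_j\mathbf X_j\beta_j+\mathbf Z\gamma$. Risks are conditional on the design, and $\|\cdot\|_0$ counts nonzero entries.

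Let $(\hat w_{jk},\hat\phi_{jk})$ be the ordered eigenpairs of $\hat K_j=n^{-1}\sum_i x_{ij}\otimes x_{ij}$. For $s\in\{0,\ldots,n\}^d$ and $S\subset\{1,\ldots,p\}$, let $P_{s,S}$ project onto the span of the score vectors $\mathbf X_j\hat\phi_{jk}$ $(k\le s_j)$ and the columns $\mathbf Z_S$. Write $P_s=P_{s,\emptyset}$.

An *information criterion* chooses $(\hat s,\hat S)$ to minimize a score
$$
\Phi_{s,S}(P_{s,S}y,\ \|y\|^2), \tag{2}
$$
breaks ties in a fixed order, and reports the fit $P_{\hat s,\hat S}y$. The measurable functions $\Phi_{s,S}$ may depend arbitrarily on $n$, $\sigma$ and the design. This covers AIC, BIC, extended BIC, generalized cross-validation and ABIC, all evaluated at least squares fits. It also covers the choice of the most probable model under any prior.

### 2·2. Averaging in the presence of a linear smoother

Suppose first that $y\sim N(\mu,I_n)$. Let $\pi$ be a finite mixture of possibly degenerate Gaussian laws on $\mathbb R^n$, and let $G\sim N(0,I_n)$. Define
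$$
L(t,z)=\log\int e^{z^{\mathrm T}u-t\|u\|^2/2}\,\pi(du),\qquad
T_\pi(y)=\int_0^1E_G\,\nabla_zL\big[t,\,ty+\{t(1-t)\}^{1/2}G\big]\,dt .
$$
Thus $T_\pi$ averages the posterior means based on a fraction $t$ of the information in $y$.

Let $A$ be a symmetric matrix with $0\preceq A\preceq I$, and put $B=I-A$. For $0<\ell<1$, let $\Pi_\ell$ project onto the eigenvectors of $B$ with eigenvalues exceeding $\ell$. Put $C_\ell=\Pi_\ell B^{1/2}$, and let $\pi_\ell$ be the image of $\pi$ under $C_\ell$. With $+$ denoting the Moore–Penrose inverse, set
$$
F_{A,\pi}(y)=y+(B^{1/2})^{+}\int_0^1\{T_{\pi_\ell}(C_\ell y)-C_\ell y\}\,d\ell . \tag{3}
$$
For noise variance $v$, define $F_{A,\pi}$ by rescaling $y$ and $\pi$ by $v^{-1/2}$ and scaling back.

**LEMMA 1.** *If $y\sim N(\mu,vI_n)$, then for every $\mu$ and every probability measure $\pi'$,*
$$
E\|F_{A,\pi}(y)-\mu\|^2\le\int\|(I-A)(\mu-u)\|^2\,\pi'(du)+v\operatorname{tr}(A^2)+2v\,\mathrm{KL}(\pi',\pi),
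$$
*where $\mathrm{KL}$ is the Kullback–Leibler divergence.*

For fixed $u$, the first two terms give the risk of $u+A(y-u)$. In our application $A$ smooths the functional part and $u$ ranges over candidates for $\mathbf Z\gamma$.

### 2·3. Algorithm and parameter tuning

Put $\tau=\min(1/6,\,1/\log\log n)$ and $m=\lfloor n/\log n\rfloor$. We use a finite family $\mathcal A$ of smoothers, with probability weights $\varpi_A$. It contains every $P_s$, with weight proportional to $(dn)^{-\|s\|_0}$. When $d=1$, half of the mass is spread uniformly over the filters
$$
A_{\kappa,\lambda}=\sum_{k:\hat w_{k}>\lambda}\{1-(\lambda/\hat w_k)^\kappa\}\,e_ke_k^{\mathrm T},\qquad n\kappa,\ n^2\lambda\in\{1,\ldots,n^2\},
$$
where $e_k$ is the $k$th normalized score vector. Hence $\log(1/\varpi_A)$ is at most $\|s\|_0\log(dn)+2$ for $P_s$, and at most $\log(2n^4)$ for a filter.

A *model* $M$ is a subset of the $d+p$ predictors. Let $U_M$ be spanned by its scalar covariates and the first $m$ score vectors of each of its curves, and let $P_M$ project onto $U_M$. A curve has cost $m+\log\{n(d+p)\}$ and a scalar has cost $1+\log\{n(d+p)\}$. Write $c(M)$ for the total cost.

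Let $(t_1,t_2,t_3,t_4)=(\tau,1-3\tau,\tau,\tau)$. Draw independent $G_i\sim N(0,\sigma^2t_i^{-1}I_n)$, and put $y^{(i)}=y+G_i-\sum_jt_jG_j$. A covariance calculation shows that the $y^{(i)}$ are independent $N(\mu,\sigma^2t_i^{-1}I_n)$ vectors. Write $v=\sigma^2/t_2\le2\sigma^2$. The algorithm is as follows.

1. For $A\in\mathcal A$, put $B=I-A$ and $H_S=\mathbf Z_S(B\mathbf Z_S)^+$. Given $y^{(1)}$, let $\pi_A$ mix the laws of $H_S(By^{(1)}+\sigma\tau^{-1/2}G)$ over all $S$, with weights $p_S\propto e^{-|S|}\binom p{|S|}^{-1}$. Compute $\tilde\mu_A=F_{A,\pi_A}(y^{(2)})$.
2. Compute $\bar\mu=F_{0,\pi}(y^{(3)})$, where $\pi$ puts mass $\varpi_A$ at $\tilde\mu_A$.
3. Let $\tilde M$ minimize $\|(I-P_M)y^{(2)}\|^2+17v\,c(M)$.
4. Let $e$ be the unit vector along $(I-P_{\tilde M})\bar\mu$, or zero if that vector vanishes. If $e^{\mathrm T}y^{(4)}\le3\sigma(\tau^{-1}\log n)^{1/2}$, report $\hat M=\tilde M$ and $\hat\mu=P_{\tilde M}\bar\mu$. Otherwise report the full model and $\hat\mu=\bar\mu$.

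Steps 1 and 2 are free to use irrelevant predictors as proxies. Step 4 replaces them by their projections onto the selected model, unless independent data show this to be harmful. The reported fit therefore involves only the reported predictors.

## 3. FINITE-SAMPLE AND ASYMPTOTIC PROPERTIES

We begin with the limits of information criteria. Fix $a>1$, $\omega>a$ and $0<\rho<1$. Consider independent observations from the design
$$
X=\sum_{k\ge1}k^{-a/2}\xi_k\phi_k,\qquad Z_l=\rho\,\xi_l+(1-\rho^2)^{1/2}\zeta_l\quad(l=1,\ldots,p), \tag{4}
$$
where the $\phi_k$ are orthonormal and the $\xi_k,\zeta_l$ are independent standard normal variables. The covariates are mutually independent, and their canonical correlation $\rho$ with the curve may be arbitrarily small.

Put $\theta_k=k^{-a/2}\langle\beta,\phi_k\rangle$. Let $\mathcal C(g)$ contain the pairs $(\beta,\gamma)$ such that $\beta$ is in the closed span of the $\phi_k$, $\theta_1=1$, $\sum_kk^\omega\theta_k^2\le2$, and $\gamma$ is either zero or has one nonzero entry, of modulus at least $g$.

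**THEOREM 1.** *In design (4), let $p\ge n$ and $n^{1/(\omega+1)}\le R_n=o(n)$. Put $g_n=\rho(48R_n)^{-\omega/2}$. Every information criterion (2) satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathcal C(g_n)}\ \mathrm{pr}\big\{\hat S\ne\operatorname{supp}(\gamma)\ \text{ or }\ \|P_{\hat s,\hat S}y-\mu\|^2>\sigma^2R_n\big\}\ge1/2 .
$$

Suppose that $\log p=O(n^\alpha)$ with $\alpha<1/(\omega+1)$. A criterion whose total squared error has the nonparametric order $n^{1/(\omega+1)}$ cannot consistently identify effects of order smaller than $n^{-\omega/(2\omega+2)}$. A criterion that identifies effects of order $(\log p/n)^{1/2}$ incurs total squared error of order at least $(n/\log p)^{1/\omega}$. Either loss is a power of $n$. Some undersmoothing, as assumed by Kong et al. (2016), is thus unavoidable when one criterion must both fit the model and detect such effects.

The estimator of §2·3 has the following property, with the convention $0\log(p/0)=0$.

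**THEOREM 2.** *For every design, every $\mu\in\mathbb R^n$, every $A\in\mathcal A$ and every $\gamma\in\mathbb R^p$, with $q=\|\gamma\|_0$,*
$$
\begin{aligned}
E\|\hat\mu-\mu\|^2\le{}&\|(I-A)(\mu-\mathbf Z\gamma)\|^2+\frac{\sigma^2}{1-3\tau}\Big\{\operatorname{tr}(A^2)+2q\log\frac pq+q\Big(6+\log\frac1\tau\Big)\Big\}\\
&+\frac{2\sigma^2}{\tau}\Big(\log\frac1{\varpi_A}+11\log n\Big).
\end{aligned}
$$

Model (1) need not hold, and $d$ may diverge. Taking $A=P_s$ gives, uniformly over $s$ and $|S|\le p/\log n$,
$$
\begin{aligned}
E\|\hat\mu-\mu\|^2\le{}&\|(I-P_{s,S})\mu\|^2+\{1+o(1)\}\,\sigma^2\Big(\sum_js_j+2|S|\log\frac p{|S|}\Big)\\
&+O\{\sigma^2(1+\|s\|_0)\log(dn)\log\log n\}.
\end{aligned}
$$
The bias and the variance of the truncation carry the constant one, as in the efficiency of AIC. Each covariate costs no more than it does in an orthogonal design.

We now turn to independent and identically distributed designs. Let $K_j$ be the covariance operator of $X_j$, with eigenvalues $w_{jk}$, and put $V(f,g)=\operatorname{var}(\sum_j\langle X_j,f_j\rangle+Z^{\mathrm T}g)$. For the curves we assume:

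(A1) $d$ is fixed, and $(X_1,\ldots,X_d)$ has a fixed centred Gaussian law with $w_{jk}\asymp k^{-a}$ for some $a>1$.

No spacing of the eigenvalues is required. For the dimensions we assume:

(A2) $p\ge n$ and $\|\gamma\|_0\le q$, where $1\le q\le\tau n/\log p$.

The next two conditions each require $(X,Z)$ to be jointly centred Gaussian, with $\operatorname{var}(Z_l)=1$. The first excludes collinearity, and the second is needed only for the lower bound.

(A3) $V(f,g)\ge c_0(\sum_j\langle f_j,K_jf_j\rangle+\|g\|^2)$ for all $f,g$ and a constant $c_0>0$.

(A4) The largest eigenvalue of $\operatorname{cov}(Z)$ is bounded.

Selection also requires a minimal signal strength.

(A5) The norms $\|\beta_j\|$ are bounded. Each nonzero $\gamma_l$ satisfies $\gamma_l^2\ge C_0\sigma^2\log p/n$, and each nonzero $\beta_j$ satisfies $\langle\beta_j,K_j\beta_j\rangle\ge C_0\sigma^2(1/\log n+\log p/n)$.

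**THEOREM 3.** *(a) Fix any design and a model $M_0$. Suppose that some $\mu_0\in U_{M_0}$ satisfies $\|\mu-\mu_0\|^2\le\sigma^2\log n$ and*
$$
\|(I-P_M)\mu_0\|^2>132\,\sigma^2c(M_0\setminus M) \tag{5}
$$
*for all $M\not\supset M_0$ with $c(M\setminus M_0)\le33\,c(M_0\setminus M)$. Then $\mathrm{pr}(\hat M=M_0,\ \hat\mu\in U_{M_0})\ge1-5/n$.*

*(b) Under (A1)–(A3) and (A5), with $C_0$ sufficiently large in terms of $c_0$, $\hat M$ equals the set of relevant functional and scalar predictors with probability tending to one.*

Finally let $d=1$, and suppose that $k^aw_k\to1$. For fixed $\nu,Q>0$, let $\Theta$ contain the pairs $(\beta,\gamma)$ with $\beta=K^{\nu/2}h$, $\|h\|^2\le Q$ and $\|\gamma\|_0\le q$. Put $\omega=a(1+\nu)$ and
$$
r_n=r_n^{\mathrm P}+\frac{2\sigma^2q}{n}\log\frac pq,\qquad
r_n^{\mathrm P}=\{Q(\omega+1)\}^{1/(\omega+1)}\Big\{\frac{\omega\sigma^2}{(\omega+2)n}\Big\}^{\omega/(\omega+1)} .
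$$
The $o_p(1)$ terms below refer to the law of the design.

**THEOREM 4.** *Assume (A1) and (A2), with $d=1$ and $k^aw_k\to1$.*

*(a) Whatever the scalar covariates, $\ \sup_\Theta n^{-1}E\|\hat\mu-\mu\|^2\le\{1+o_p(1)\}r_n$.*

*(b) Under (A3), coefficients $(\hat\beta,\hat\gamma)$ can be computed from $\hat\mu$ and the design, without knowing $\nu$, $Q$ or $q$, so that the out-of-sample risk satisfies*
$$
\sup_\Theta E\,V(\hat\beta-\beta,\hat\gamma-\gamma)\le\{1+o_p(1)\}r_n .
$$

*(c) Under (A4), the minimax risk over $\Theta$ is at least $\{1-o_p(1)\}r_n$ for each of these two losses.*

Under these conditions the functional and scalar risks add exactly, and the correlations do not affect the limit. Design (4) satisfies (A1), (A3) and (A4). On the classes where Theorem 1 defeats every criterion, $\hat\mu$ therefore has total risk $O_p\{n^{1/(\omega+1)}+\log p\}$, and $\hat M$ identifies effects of size $\sigma(C_0\log p/n)^{1/2}$.

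## 4. POTENTIAL EXTENSIONS

Steps 1 and 3 range over all subsets, so the results describe what is statistically possible and do not provide a practical algorithm. The splitting of $y$ uses Gaussian errors with known variance, and we have not removed either assumption. Theorem 1 concerns least squares fits scored as in (2). It does not cover leave-one-out cross-validation or criteria evaluated along a shrinkage path.

Theorems 2 and 3(a) allow a diverging number of curves. The remainder in Theorem 2 ceases to be negligible when $\log d$ is comparable to the optimal truncations, and we do not determine the exact risk in that regime.

## APPENDIX: PROOFS

### A·1. Proof of Lemma 1

By scaling, take $v=1$. For a finite Gaussian mixture, $L$ is the logarithm of a finite sum of exponentials of quadratics in $z$, with coefficients smooth in $t\in[0,1]$. Its derivatives grow at most polynomially, which justifies the differentiations and the use of Stein's identity below.

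Direct differentiation gives $\partial_tL=-(\Delta L+\|\nabla L\|^2)/2$. Fix $y$, and evaluate $L$ and its derivatives at $[t,\,ty+\{t(1-t)\}^{1/2}G]$. Gaussian integration by parts yields
$$
\frac d{dt}E_GL=E_G\Big(\partial_tL+y^{\mathrm T}\nabla L+\frac{1-2t}2\Delta L\Big)
=E_G\Big(y^{\mathrm T}\nabla L-\frac12\|\nabla L\|^2-t\,\Delta L\Big).
$$
Also $L(0,0)=0$ and $\operatorname{div}T_\pi(y)=\int_0^1tE_G\Delta L\,dt$. Integrating over $t$ and using Jensen's inequality,
$$
L(1,y)\le y^{\mathrm T}T_\pi(y)-\|T_\pi(y)\|^2/2-\operatorname{div}T_\pi(y).
$$
By the Gibbs variational inequality, it follows that for every $y$,
$$
\begin{aligned}
2\operatorname{div}T_\pi(y)+\|T_\pi(y)-y\|^2&\le-2\log\int e^{-\|y-u\|^2/2}\pi(du)\\
&\le\int\|y-u\|^2\pi'(du)+2\,\mathrm{KL}(\pi',\pi).
\end{aligned} \tag{6}
$$

Write $h_\ell(y)=T_{\pi_\ell}(C_\ell y)-C_\ell y$ and $g(y)=F_{A,\pi}(y)-y$. The map $T_{\pi_\ell}$ takes values in the range of $\Pi_\ell$. Moreover,
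$$
C_\ell(B^{1/2})^+=\Pi_\ell,\qquad\int_0^1\Pi_\ell\,d\ell=B,\qquad\int_0^1C_\ell^2\,d\ell=B^2 .
$$
Therefore
$$
\operatorname{div}g(y)=\int_0^1(\operatorname{div}T_{\pi_\ell})(C_\ell y)\,d\ell-\operatorname{tr}B .
$$
In an eigenbasis of $B$, with eigenvalues $b_i$, the coordinate $h_{\ell,i}$ vanishes for $\ell\ge b_i$. For $b_i>0$, the Cauchy–Schwarz inequality gives
$$
g_i^2=b_i^{-1}\Big(\int_0^{b_i}h_{\ell,i}\,d\ell\Big)^2\le\int_0^1h_{\ell,i}^2\,d\ell,
$$
and $g_i=0$ if $b_i=0$.

Apply (6) at $C_\ell y$ to the images of $\pi$ and $\pi'$ under $C_\ell$. Taking images does not increase the divergence $\mathrm{KL}$. Integrating over $\ell$,
$$
2\operatorname{div}g(y)+\|g(y)\|^2\le-2\operatorname{tr}B+\int\|B(y-u)\|^2\pi'(du)+2\,\mathrm{KL}(\pi',\pi).
$$
Stein's (1981) identity states that $E\|y+g(y)-\mu\|^2=n+E(2\operatorname{div}g+\|g\|^2)$. The lemma follows because $E\|B(y-u)\|^2=\|B(\mu-u)\|^2+\operatorname{tr}(B^2)$ and $n-2\operatorname{tr}B+\operatorname{tr}(B^2)=\operatorname{tr}(A^2)$. $\square$

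### A·2. Proof of Theorem 1

Here $\xi_l$, $\zeta_l$ and $Z_l$ denote the vectors of sample values. Put $r=\lceil2R_n\rceil$, $k=16r$ and $h=k^{-\omega/2}$. For large $n$, we have $k\le\min(p,48R_n)$. Consider the means
$$
\mu^{(0)}=\xi_1+h\xi_k,\qquad\mu^{(1)}=\xi_1+\rho hZ_k .
$$
Both arise from $\mathcal C(g_n)$, and their scalar supports are $\emptyset$ and $\{k\}$.

*Step 1: $\|P_r\xi_k\|^2=O_p(r)$.* The matrix $P_r$ projects onto the leading $r$ eigenvectors of $\Omega=\sum_ll^{-a}\xi_l\xi_l^{\mathrm T}$. Put $\lambda=nr^{-a}/2$. Since $r=o(n)$, with probability tending to one the $r$th eigenvalue of $\Omega$ is at least $\lambda$, and $k^{-a}\|\xi_k\|^2\le\lambda/4$. We work on this event.

Let $\Pi$ project onto the eigenvectors of $\Omega-k^{-a}\xi_k\xi_k^{\mathrm T}$ with eigenvalues above $\lambda/4$. It is independent of $\xi_k$. Its rank is at most $r+4\lambda^{-1}\sum_{l>r}l^{-a}\|\xi_l\|^2$, which has mean $O(r)$. Hence $\|\Pi\xi_k\|^2=O_p(r)$.

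With $\Pi'=I-\Pi$, we have $\|\Pi'\Omega\Pi'\|\le\lambda/2$ and $\|\Pi'\Omega\Pi\|\le k^{-a}\|\xi_k\|\|\Pi\xi_k\|$. The range of $P_r$ is invariant under $\Omega$, whose inverse there has norm at most $1/\lambda$. Thus
$$
\lambda\|\Pi'P_r\|\le\|\Pi'\Omega P_r\|\le(\lambda/2)\|\Pi'P_r\|+k^{-a}\|\xi_k\|\|\Pi\xi_k\| .
$$
It follows that $\|P_r\xi_k\|\le\|\Pi\xi_k\|+\|\Pi'P_r\|\|\xi_k\|\le3\|\Pi\xi_k\|/2$.

*Step 2: small models cannot distinguish the two means.* Put $P=P_{r,\{k\}}$ and $\eta=\xi_k-\rho Z_k$, which is independent of $Z_k$. By Step 1 and the independence of $\zeta_k$ and $P_r$, both $\|P_r\eta\|^2$ and $\|P_rZ_k\|^2$ are $O_p(r)$. Hence
$$
\|P\eta\|^2=\|P_r\eta\|^2+\frac{\{\eta^{\mathrm T}(I-P_r)Z_k\}^2}{\|(I-P_r)Z_k\|^2}=O_p(r)+O_p\Big(\frac{n+r^2}n\Big)=O_p(r).
$$
Consequently $\|P(\mu^{(0)}-\mu^{(1)})\|^2=O_p(r^{1-\omega})=o_p(1)$.

The leading population eigenvalue is simple, so $\hat\phi_1$ estimates $\phi_1$, up to sign, with error $O_p(n^{-1/2})$. This gives $\|(I-P_r)\xi_1\|^2=O_p(1)$. For $i=0,1$, therefore,
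$$
\|(I-P)\mu^{(i)}\|^2=O_p(1+nh^2)=O_p\{n^{1/(\omega+1)}\}=o_p(n^{1/2}).
$$
The chi-squared divergence of a noncentral $\chi^2_N(b)$ law from $\chi^2_N$ is at most $\exp\{b^2/(2N)\}-1$, as one sees by averaging the Gaussian mean over a sphere. Given the design, $Py$ and $\|(I-P)y\|^2$ are independent. The total variation distance between the two joint laws of the design, $Py$ and $\|y\|^2$ thus tends to zero.

*Step 3: reduction to small models.* Let $(\tilde s,\tilde S)$ minimize (2) over $s\le r$ and $S\subset\{k\}$. It is a function of the quantities in Step 2, so
$$
\mathrm{pr}_0(\tilde S=\emptyset)+\mathrm{pr}_1(\tilde S=\{k\})\le1+o(1).
$$
If $\hat s>r$, then $\|P_{\hat s,\hat S}y-\mu\|^2\ge\|P_r\epsilon\|^2$, which exceeds $\sigma^2R_n$ with probability tending to one. Outside an event of vanishing probability, correct selection with loss at most $\sigma^2R_n$ therefore implies $(\hat s,\hat S)=(\tilde s,\tilde S)$. The two success probabilities sum to at most $1+o(1)$. $\square$

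### A·3. Proof of Theorem 2

Let $S=\operatorname{supp}(\gamma)$. The matrix $Q_S=BH_S$ projects onto the columns of $B\mathbf Z_S$, has rank $r\le q$, and satisfies $H_SQ_S=H_S$. Take $\pi'$ to be the law of $H_S(B\mu+\sigma G)$. Then
$$
\int\|B(\mu-u)\|^2\pi'(du)=\|(I-Q_S)B\mu\|^2+r\sigma^2\le\|B(\mu-\mathbf Z\gamma)\|^2+q\sigma^2 .
$$
Comparison with component $S$ of $\pi_A$ gives
$$
2\,\mathrm{KL}(\pi',\pi_A)\le2\log(1/p_S)+r\{\tau-1+\log(1/\tau)\}+\tau\sigma^{-2}\|Q_SB(y^{(1)}-\mu)\|^2 .
$$
The last term has mean at most $r$, and $2\log(1/p_S)\le2q\log(p/q)+4q+1$. Lemma 1, applied given $y^{(1)}$, yields
$$
E\|\tilde\mu_A-\mu\|^2\le\|B(\mu-\mathbf Z\gamma)\|^2+v\big[\operatorname{tr}(A^2)+2q\log(p/q)+q\{6+\log(1/\tau)\}+1\big].
$$
A second application, given $y^{(1)}$ and $y^{(2)}$ and with $\pi'$ the point mass at $\tilde\mu_A$, yields
$$
E\|\bar\mu-\mu\|^2\le E\|\tilde\mu_A-\mu\|^2+2\sigma^2\tau^{-1}\log(1/\varpi_A).
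$$

Finally write $\bar\mu=P_{\tilde M}\bar\mu+be$ with $b\ge0$. Then
$$
\|P_{\tilde M}\bar\mu-\mu\|^2-\|\bar\mu-\mu\|^2=2b\,e^{\mathrm T}\mu-b^2\le(e^{\mathrm T}\mu)_+^2 .
$$
If step 4 accepts the projection, then $e^{\mathrm T}\mu\le3\sigma(\tau^{-1}\log n)^{1/2}+|e^{\mathrm T}(y^{(4)}-\mu)|$. Since $e$ is independent of $y^{(4)}$, that step adds at most $\sigma^2\tau^{-1}(18\log n+2)$ to the risk. Summing the three bounds and using $v\le2\sigma^2$ proves the theorem. $\square$

### A·4. An auxiliary lemma

Let $\mathcal F_j$ be the span of $\hat\phi_{j1},\ldots,\hat\phi_{jm}$. Put $\hat V(f,g)=n^{-1}\|\sum_j\mathbf X_jf_j+\mathbf Zg\|^2$.

**LEMMA 2.** *Assume (A1) and $k_n\log p=o(n)$, and assume (A3) unless $k_n=0$. The following statements hold with probability tending to one, uniformly over $f$ and $\|g\|_0\le k_n$.*

*(i) If $\lambda\to0$ and $\lambda^{-1/a}=o(n)$, then*
$$
|\hat V(f,g)-V(f,g)|\le o(1)\Big\{V(f,g)+\lambda\sum_j\|f_j\|^2\Big\}.
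$$
*In particular, $|\hat w_{jk}-w_{jk}|\le o(1)(w_{jk}+\lambda)$ uniformly in $k$.*

*(ii) Under (A3), $\hat V(f,g)=\{1+o(1)\}V(f,g)$ whenever all $f_j\in\mathcal F_j$. If $f_j\perp\mathcal F_j$, then $\langle f_j,\hat K_jf_j\rangle$ and $\langle f_j,K_jf_j\rangle$ are $O(m^{-a})\|f_j\|^2$.*

*Proof.* We use the following consequence of Koltchinskii & Lounici (2017). Suppose that a centred Gaussian element has covariance of norm at most one and trace at most $r$, and that $t\ge1$ and $r+t\le n$. Then its sample covariance has operator norm error at most $C\{(r+t)/n\}^{1/2}$ with probability at least $1-e^{-t}$.

Fix a support $S$, and whiten $(X,Z_S)$ with respect to the quadratic form $V+\lambda\sum_j\|f_j\|^2$. The resulting covariance has norm at most one. By the min–max principle, its eigenvalues can only increase if $V$ is replaced by the upper bound $(d+1)\{\sum_j\langle f_j,K_jf_j\rangle+\operatorname{var}(Z^{\mathrm T}g)\}$. Its trace is therefore at most $|S|+O(\lambda^{-1/a})$. A union bound over $S$ proves the first claim of (i), and the min–max principle gives the second.

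For (ii), take $\lambda=m^{-a}$, so that $\hat w_{jm}\asymp\hat w_{j,m+1}\asymp\lambda$. If $f_j\in\mathcal F_j$, then (i) gives $\lambda\|f_j\|^2=O(\langle f_j,K_jf_j\rangle)$. By (A3), the term $\lambda\sum_j\|f_j\|^2$ is then $O\{V(f,g)\}$. If $f_j\perp\mathcal F_j$, then $\langle f_j,\hat K_jf_j\rangle\le\hat w_{j,m+1}\|f_j\|^2$, and (i) transfers the bound to $K_j$. $\square$

### A·5. Proof of Theorem 3

(a) For $M\ne M_0$, put $W=M\cup M_0$, $c_+=c(M\setminus M_0)$ and $c_-=c(M_0\setminus M)$. The difference between the residual sums of squares of $M$ and $M_0$ is
$$
\|(P_W-P_M)y^{(2)}\|^2-\|(P_W-P_{M_0})y^{(2)}\|^2 .
$$
We use $\mathrm{pr}(\chi_r^2>2r+3t)\le e^{-t}$ (Laurent & Massart, 2000), with $t=|M\triangle M_0|\log\{n(d+p)\}$. It shows that both projections of $y^{(2)}-\mu$ have squared norm at most $3v(c_++c_-)$, simultaneously for all $M$, except with probability
$$
2\big[\{1+n^{-1}(d+p)^{-1}\}^{d+p}-1\big]\le4/n .
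$$
Both projections of $y^{(2)}-\mu_0$ then have squared norm at most $8v(c_++c_-)$.

Now $(P_W-P_{M_0})\mu_0=0$ and $(P_W-P_M)\mu_0=(I-P_M)\mu_0$. The objective of step 3 at $M$ thus exceeds that at $M_0$ by at least
$$
\tfrac12\|(I-P_M)\mu_0\|^2-16v(c_++c_-)+17v(c_+-c_-)=\tfrac12\|(I-P_M)\mu_0\|^2+v(c_+-33c_-).
$$
This is positive if $c_+>33c_-$, and otherwise it is positive by (5). Hence $\tilde M=M_0$.

In that case $e^{\mathrm T}\mu=e^{\mathrm T}(\mu-\mu_0)\le\sigma(\log n)^{1/2}$, so step 4 rejects with conditional probability at most $n^{-2}$.

(b) Let $M_0$ be the true model, and let $\beta_j^m$ be the projection of $\beta_j$ onto $\mathcal F_j$. Put
$$
\mu_0=\sum_j\mathbf X_j\beta_j^m+\mathbf Z\gamma . \tag{7}
$$
Lemma 2(ii) gives $\|\mu-\mu_0\|^2=O(nm^{-a})=o(1)$. With (A5), it also gives $\langle\beta_j^m,K_j\beta_j^m\rangle\ge\langle\beta_j,K_j\beta_j\rangle/4$.

Every $M$ in (5) has $c(M)\le34c(M_0)=o(n)$, and hence contains $o(n/\log p)$ scalars. By Lemma 2(ii) and (A3),
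$$
\|(I-P_M)\mu_0\|^2\ge\frac{c_0n}8\Big(\sum_j\langle\beta_j,K_j\beta_j\rangle+\sum_l\gamma_l^2\Big),
$$
where the sums run over the predictors in $M_0\setminus M$. For large $n$, a scalar costs at most $4\log p$ and a curve at most $m+4\log p$. Thus (A5) implies (5) when $C_0$ is large enough, and (a) applies. $\square$

### A·6. Proof of Theorem 4

(a) Put $N=\{nQ(\omega+1)(\omega+2)/(\omega\sigma^2)\}^{1/(\omega+1)}$. Choose $A=A_{\kappa,\lambda}$ with $\lambda\sim N^{-a}$ and $0\le\kappa-(1+\nu)/2\le1/n$. Lemma 2(i) and a Riemann sum give
$$
\operatorname{tr}(A^2)\le\{1+o_p(1)\}N\int_0^1(1-u^{\omega/2})^2\,du=\{1+o_p(1)\}\frac{N\omega^2}{(\omega+1)(\omega+2)} .
$$

The squared bias is $n^{-1}\|(I-A)\mathbf X\beta\|^2=\|\psi(\hat K)\beta\|^2$, where $\psi(u)=u^{1/2}\min\{1,(\lambda/u)^\kappa\}$. Fix $\delta>0$ and put $f(u)=(u+\delta\lambda)^{\nu/2}$. Then
$$
\psi^2\le\lambda,\qquad\psi^2f^2\le(1+\delta)^\nu\lambda^{1+\nu},\qquad\sup_\Theta\|\psi(\hat K)\beta\|^2\le Q\|\psi(\hat K)f(K)\|^2 .
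$$

If $\nu\le1$, Lemma 2(i) gives $K+\delta\lambda\preceq\{1+o_p(1)\}(\hat K+\delta\lambda)$. Since $u\mapsto u^\nu$ is operator monotone, $f(K)^2\preceq\{1+o_p(1)\}f(\hat K)^2$.

If $\nu>1$, we use $\|f(\hat K)-f(K)\|_{\mathrm{HS}}\le\operatorname{Lip}(f)\|\hat K-K\|_{\mathrm{HS}}$. Here the norm is the Hilbert–Schmidt norm, and the Lipschitz constant is taken over an interval containing both spectra. The inequality follows by expanding in the two eigenbases. Its right side is $O_p\{(1+\lambda^{\nu/2-1})n^{-1/2}\}$, which is $o_p(\lambda^{\nu/2})$ because $n\lambda^{1+\nu}\to\infty$.

In both cases, since $\delta$ is arbitrary, the squared bias is at most $\{1+o_p(1)\}QN^{-\omega}$. Moreover,
$$
QN^{-\omega}+\frac{\sigma^2N\omega^2}{n(\omega+1)(\omega+2)}=r_n^{\mathrm P}.
$$
Apply Theorem 2 with the true $\gamma$. By (A2), $p/q\ge\log n$, so $6+\log(1/\tau)=o\{\log(p/q)\}$, and $k\log(p/k)$ is increasing for $k\le q$. The remainder is $O(\log n\log\log n)=o(nr_n^{\mathrm P})$. This proves (a).

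(b) Put $b=\lfloor\tau n/\log p\rfloor\ge q$ and $D=\lceil\tau^{-1/2}\rceil$. Starting from $S_0=\emptyset$, obtain $S_{i+1}$ by adding at most $b$ covariates to $S_i$ so as to minimize $\varrho_{i+1}=\|(I-P_{m,S_{i+1}})\hat\mu\|^2$. Choose $i\in\{1,\ldots,D\}$ to minimize $\varrho_i-\varrho_{i+1}$. Write $P_{m,S_i}\hat\mu=\mathbf X\hat\beta+\mathbf Z\hat\gamma$, with $\hat\beta\in\mathcal F_1$ and $\hat\gamma$ supported on $S_i$.

With $\mu_0$ as in (7),
$$
\varrho_i-\varrho_{i+1}\le\varrho_1/D\le\|\hat\mu-\mu_0\|^2/D .
$$
For $W=S_i\cup\operatorname{supp}(\gamma)$, we have $\|(P_{m,W}-P_{m,S_i})\hat\mu\|^2\le\varrho_i-\varrho_{i+1}$ and $\|P_{m,W}\hat\mu-\mu_0\|\le\|\hat\mu-\mu_0\|$. Hence
$$
\|P_{m,S_i}\hat\mu-\mu_0\|\le(1+D^{-1/2})\|\hat\mu-\mu_0\| .
$$
Since $|W|\log p\le(D+1)\tau n=o(n)$, Lemma 2(ii) gives
$$
V(\hat\beta-\beta^m,\hat\gamma-\gamma)\le\{1+o(1)\}\,n^{-1}\|\hat\mu-\mu_0\|^2
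$$
on an event that depends only on the design. On the same event, $V(\beta-\beta^m,0)$ and $n^{-1}\|\mu-\mu_0\|^2$ are $o(1/n)$, uniformly over $\Theta$. Part (b) follows from (a).

(c) Fix $0<\delta<1/7$ and put $N'=\lfloor n^{1/2}\rfloor$. Let $\xi$ contain the first $N'$ standardized population scores, and let $\Xi$ be its $n\times N'$ sample matrix.

*Step 1: a nearly orthogonal subdesign.* The paving theorem (Marcus et al., 2015) states that for each $\delta'>0$ there is an integer $r(\delta')$ with the following property. The indices of any symmetric matrix $H$ with zero diagonal can be split into $r(\delta')$ sets whose principal submatrices have norm at most $\delta'\|H\|$.

Let $\Gamma=\operatorname{cov}(\xi,Z)$. By (A4), $\Gamma^{\mathrm T}\Gamma$ has bounded norm and trace $O(N')$. Discard the $o(p)$ indices at which its diagonal exceeds $\delta^2/2$. Pave $\operatorname{cov}(Z)-I$, and then the off-diagonal part of $\Gamma^{\mathrm T}\Gamma$, keeping the largest set each time. This leaves a set $J$ with
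$$
|J|\ge c_\delta p,\qquad\|\operatorname{cov}(Z_J)-I\|\le\delta,\qquad\|\Gamma_J\|\le\delta .
$$
The covariance of $(\xi,Z_J)$ thus has eigenvalues in $[1-2\delta,1+2\delta]$.

Since $N'+q\log p=o(n)$, the concentration inequality used in Lemma 2 and a union bound show that, with probability tending to one,
$$
1-3\delta\le\frac{\|\Xi\theta+\mathbf Zg\|^2}{n(\|\theta\|^2+\|g\|^2)}\le1+3\delta \tag{8}
$$
for all nonzero $(\theta,g)$ with $g$ supported on at most $2q$ elements of $J$. Fix such a design.

*Step 2: the Bayes risk splits.* We use independent priors on $\theta=(w_k^{1/2}\langle\beta,\phi_k\rangle)_{k\le N'}$ and on $q$-sparse vectors $\gamma$ supported in $J$, and set the other slope coefficients to zero. For a quadratic loss, the Bayes risk is half the expected loss between two independent posterior draws. By (8), or its population version, the Bayes risk for either loss is at least
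$$
(1-3\delta)\big\{E\operatorname{tr}\operatorname{cov}(\theta\mid y)+E\operatorname{tr}\operatorname{cov}(\gamma\mid y)\big\}. \tag{9}
$$

*Step 3: the functional term.* Reveal $\gamma$. By (8), the resulting experiment is no more informative than observing $\theta$ with independent Gaussian errors of variance $\sigma^2/\{(1+3\delta)n\}$.

Pinsker's (1980) theorem states that, at error variance $\sigma^2/n$, the minimax quadratic risk over $\sum_kw_k^{-1-\nu}\theta_k^2\le Q$ is asymptotic to $r_n^{\mathrm P}$. Restricting to $N'$ coordinates lowers this risk by at most $Qw_{N'+1}^{1+\nu}=o(r_n^{\mathrm P})$. A least favourable prior on the resulting compact set makes the first expectation in (9) at least $\{1-o(1)\}r_n^{\mathrm P}/(1+3\delta)$.

*Step 4: the scalar term.* Form $q$ disjoint groups in $J$, each of size $N''=\lfloor|J|/q\rfloor$, so that $\log N''\sim\log(p/q)\to\infty$. Independently in each group, give one uniformly chosen coefficient the value
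$$
\alpha=(1-7\delta)\,\sigma(2n^{-1}\log N'')^{1/2}.
$$
Reveal $\theta$ and all groups but one, and let $l_0$ be the active index in that group. By (8), the log likelihood ratio of $l$ against $l_0$ is at least
$$
\alpha(\mathbf Z_l-\mathbf Z_{l_0})^{\mathrm T}\epsilon/\sigma^2-(1+3\delta)n\alpha^2/\sigma^2 .
$$
By (8) and the Sudakov–Fernique inequality, $\max_l(\mathbf Z_l-\mathbf Z_{l_0})^{\mathrm T}\epsilon$ has mean at least
$$
\{1-o(1)\}\,\sigma\{2(1-3\delta)n\log N''\}^{1/2}.
$$
Its standard deviation is $O(\sigma n^{1/2})$. Since $(1-7\delta)(1+3\delta)<(1-3\delta)^{1/2}$, the posterior mode is wrong with probability tending to one, uniformly over the groups.

The largest posterior probability therefore has mean $o(1)$. Each group contributes $\alpha^2\{1-o(1)\}$ to the second expectation in (9). Summing over the groups and letting $\delta\downarrow0$ completes the proof. $\square$
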